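# Local Linear Convergence of an Approximate Newton Method to a Drag Minimizer with Corners in Planar Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar obstacle of given area with least drag in unbounded Stokes flow has two corners, where Hessian symbols derived for smooth boundaries do not apply. We study an approximate Newton method for this problem. Its preconditioner has a first-order symbol weighted by the local wall shear, and its updates obey a Lipschitz bound and an Armijo rule. We prove that it converges linearly, at a universal rate, from every obstacle whose drag is close enough to the minimum. An obstacle is any compact connected set of positive area with connected complement; no boundary regularity is required. From an arbitrary initial obstacle, the same rate is eventually attained provided that a subsequence of the iterates stays uniformly Lipschitz. The main step is a Polyak–Łojasiewicz inequality that holds in spite of the corners and the two-norm discrepancy. The flow is assumed to be solved exactly, and the threshold and the rate are not computed.

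## 1 Introduction

In aerodynamic design, the shape gradient is usually smoothed before it is used [11]. Fourier analysis explains why this helps: the inverse Hessian is itself a smoother [3, 17]. For Stokes drag, Kusch, Schmidt and Gauger [12] derive the Hessian symbol $\beta_1+\beta_2|\omega|$ on smooth boundaries, with $\beta_2$ determined by the wall shear. They fit a smoothing parameter to it point by point, and their designs develop a sharp front and rear. They ask whether the symbol remains valid at such non-smooth points, and they suggest a preconditioner that is truly of first order.

The question behind both requests is whether preconditioning with the symbol gives fast convergence to the optimal design. Two difficulties stand in the way.

First, the optimum is singular. Pironneau [14] showed that it has wall shear of constant modulus. Richardson [16] found the planar profile with this property, a lens with two corners of about $102.5^\circ$. No smooth design is close to it in the Lipschitz norm.

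Second, the Hessian controls only the $H^{1/2}$ norm of a deformation, whereas a Taylor expansion of the drag needs a small Lipschitz norm. This is the two-norm discrepancy. A design of nearly optimal drag can have steep ripples, blunt tips and long cracks, and nothing prevents the iterates from having them.

Existing convergence results do not cover this situation. Deckelnick, Herbert and Hinze [7, 8] show, for scalar elliptic problems, that the shape derivative tends to zero along steepest descent with Lipschitz updates. Dambrine, Geiersbach and Harbrecht [6] prove convergence for a Bernoulli problem within a class of uniformly smooth convex domains, and explain why the discrepancy obstructs the usual rates. The Łojasiewicz inequality for torsion in [20] concerns normal deformations of a smooth set. For energies of Stokes type, the regularity and the corners of exact minimizers are studied in [9, 13]. We know of no convergence rate for a shape iteration towards a drag minimizer with corners.

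This paper proves such a rate for planar Stokes flow in an unbounded fluid. The method realizes the first-order symbol by a Steklov–Poincaré metric [18], weights it with the wall shear as in [12], and bounds the update as in [7]. We show that the decrease predicted by its quadratic model is comparable to the true optimality gap whenever that gap is small, however rough the obstacle. Linear convergence follows.

Section 2 sets up the shape derivative for rough obstacles. Section 3 shows that the optimality gap controls the $H^{1/2}$ distance to Richardson's profile. The method is constructed in Section 4, and the main inequality is proved in Section 5. Section 6 contains the convergence results, including a version with finite element updates.

## 2 The drag and its shape derivative

We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$, $u_z=\partial u$ and $u_{\bar z}=\bar\partial u$. Thus $\Delta=4\partial\bar\partial$ and $\operatorname{div}V=2\operatorname{Re}V_z$. The Hardy–Littlewood maximal operator is $\mathcal M$.

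An *obstacle* is a compact connected set $K$ with area $|K|>0$ and connected complement $\Omega$. We put $\delta=\operatorname{dist}(\cdot,K)$. A function on $\Omega$ *vanishes on $K$* if, near $K$, it is an $H^1$ limit of functions in $C_c^\infty(\Omega)$. It is *clamped* if the same holds in $H^2$. Such functions are extended by zero.

Two lemmas replace boundary regularity. The first is a pointwise Hardy inequality, cf. [10].

**Lemma 1.** *Let $u$ vanish on $K$. Let $0<\delta(z)\le20\operatorname{diam}K$ and $B=B(z,2\delta(z))$. Then*
$$\int_B|u|\le C\delta(z)\int_B|\nabla u|,\qquad |u(z)|\le C\delta(z)\,\mathcal M(\chi_B\nabla u)(z)\quad\text{for a.e. such }z.\tag{1}$$

**Proof.** Every circle of radius less than $\delta(z)/40$ around a point of $K$ nearest to $z$ meets $K$. Integration along these circles gives the first bound on the disc they fill, for smooth $u$ and then by density. Poincaré's inequality extends it to $B$. Finally, $u(z)$ differs from the mean of $u$ over $B$ by at most $C\delta(z)\mathcal M(\chi_B\nabla u)(z)$. ∎

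**Lemma 2.** *Let $V$ be a Lipschitz field with $|DV|\le t$, and let $U\in H^1(\Omega)$ be such that $U-V$ vanishes on $K$. Suppose both are zero where $\delta\ge\rho$, for some $\rho\le3\operatorname{diam}K$. Then there is a Lipschitz field $\tilde V$, equal to $V$ on $K$, zero where $\delta\ge2\rho$ and smooth in $\Omega$, with*
$$\sup_{B(z,\delta(z)/2)}\big(|D\tilde V|+\delta|D^2\tilde V|\big)\le C\min\{t,\ \mathcal M(\chi_\Omega DU)(z)\}\qquad(z\in\Omega).\tag{2}$$

**Proof.** Take Whitney squares of $\Omega$ whose sides $l_j$ are a small multiple of their distance to $K$, and a subordinate partition of unity $\varphi_j$. Let $U_j$ and $V_j$ be the means over square $j$. Put $c_j=U_j$ if $|U_j-V_j|\le\lambda tl_j$, and $c_j=V_j$ otherwise. Set $\tilde V=\sum c_j\varphi_j$ in $\Omega$.

Since $|c_j-V_j|\le\lambda tl_j$, we have $|\tilde V-V|\le Ct\delta$, and (2) holds with the bound $Ct$. If the first choice was made on all squares near $z$, Poincaré's inequality gives the other bound. If not, Lemma 1 applied to $U-V$ gives $\lambda t\le C\mathcal M(\chi_\Omega DU)(z)+Ct$. For a large fixed $\lambda$, this implies $t\le\mathcal M(\chi_\Omega DU)(z)$. ∎

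The flow exerting a unit-normalized horizontal force on $K$ has a clamped stream function $\psi$, biharmonic in $\Omega$, with
$$\psi=\frac2\pi\,y\log\frac{|z|}{\ell}+c_1x+c_2\log|z|+O(1)\qquad(z\to\infty).\tag{3}$$
It is obtained by cutting off $\frac2\pi y\log|z|$ near $K$ and applying the Lax–Milgram lemma in the norm $\|\Delta\cdot\|_{L^2}$. The expansion may be differentiated. The vorticity $h=\Delta\psi$ is harmonic in $\Omega$, and $h=\frac4\pi y/|z|^2+O(|z|^{-2})$.

Up to a constant factor, $\ell=\ell(K)$ is the equivalent radius of [16], and the drag at low Reynolds number increases with it. Minimizing the drag at fixed area therefore means minimizing
$$J(K)=A_0\log\frac{\ell(K)^2}{|K|},\qquad A_0=\frac8\pi.\tag{4}$$
This functional is invariant under translations and dilations. We write $\Lambda=A_0/|K|$.

If $g$ is harmonic in $\Omega$ and square integrable near $K$, then $\int g\Delta\phi=0$ for every clamped $\phi$ of compact support. Suppose in addition that $g=\frac4\pi y/|z|^2+O(|z|^{-2})$, and let $\phi$ be any clamped function with the expansion (3). Green's formula then gives
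$$\int_{\Omega\cap B_\rho}g\,\Delta\phi=A_0\Big(1+\log\frac{\rho^2}{\ell^2}\Big)+o(1)\qquad(\rho\to\infty).\tag{5}$$

For a Lipschitz field $V$ of compact support we define
$$Q[V]=\int_\Omega(1-h^2)\operatorname{div}V+16\operatorname{Re}(V_{\bar z}h_z\psi_z),\qquad dJ[V]=Q[V]+(1-\Lambda)\int_K\operatorname{div}V.\tag{6}$$
The integral converges because $\delta\nabla h$ and $\nabla\psi/\delta$ are square integrable near $K$. For a smooth obstacle with outer normal $n$, (6) is the usual shape derivative $\int_{\partial K}(h^2-\Lambda)V\cdot n$.

**Theorem 1.** *$Q[V]$ and $dJ[V]$ depend only on $V|_K$. There is $t_0>0$ with the following property. Let $|DV|\le t\le t_0$, and let $V$ be zero where $\delta\ge3\operatorname{diam}K$. Then*
$$J((\mathrm{id}+V)K)\le J(K)+dJ[V]+C\int_\Omega\Big(\Lambda^2(\operatorname{diam}K)^2+|D^2\psi|^2+\frac{|\nabla\psi|^2}{\delta^2}\Big)b^2,\tag{7}$$
*where $b=|D\tilde V|+\delta|D^2\tilde V|$ and $\tilde V$ is given by Lemma 2 with $U=V$.*

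**Proof.** Since $\partial(1-h^2)+8\bar\partial(h_z\psi_z)=0$, the form $Q$ is zero on fields of compact support in $\Omega$. If $V=0$ on $K$, then $|V|\le C\delta$. Cutting $V$ off near $K$ and using dominated convergence gives $Q[V]=0$. This proves the first claim, and we may assume $V=\tilde V$.

Let $\Phi=\mathrm{id}+V$. By Lemma 1, $\phi=\psi\circ\Phi^{-1}$ is clamped for $\Phi(K)$. Let $h_1$ and $\ell_1$ belong to $\Phi(K)$. From $(\Delta\phi)^2\ge2h_1\Delta\phi-h_1^2$ and (5),
$$A_0\log(\ell_1^2/\ell^2)\le\int\big((\Delta\phi)^2-h^2\big).$$
The chain rule gives
$$(\Delta\phi)\circ\Phi=h-2DV:D^2\psi-\Delta V\cdot\nabla\psi+O\big(b^2(|D^2\psi|+|\nabla\psi|/\delta)\big).$$
Computing $\Delta(V\cdot\nabla\psi)$ in real and in complex notation, we also find
$$2DV:D^2\psi+\Delta V\cdot\nabla\psi=8\operatorname{Re}\partial(V_{\bar z}\psi_z)+h\operatorname{div}V.\tag{8}$$
After a change of variables and an integration by parts, the terms linear in $V$ are $\int_\Omega-h^2\operatorname{div}V+16\operatorname{Re}(V_{\bar z}h_z\psi_z)$. The other terms are bounded as in (7).

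The relative change of area is $a=-|K|^{-1}\int_\Omega(\operatorname{div}V+\det DV)$, and $|a|\le Ct$. The inequality $-\log(1+a)\le-a+a^2$ completes the proof. ∎

We will also need an identity of Rellich type. Let $g$ be harmonic in $\Omega$ and square integrable near $K$. Let $V=\eta X$ with $\eta\in C_c^\infty(\mathbb C)$ and $X$ smooth, and put $P=X\cdot\nabla\psi-2\psi$. We integrate by parts, use (8), and add $4\int g\Delta(\eta\psi)=0$. This gives
$$\begin{aligned}&\int_\Omega-g(2h-g)\operatorname{div}V+16\operatorname{Re}(V_{\bar z}g_z\psi_z)\\&\quad=\int_\Omega g^2\operatorname{div}V-2g\Big[\eta\big(2DX:D^2\psi+\Delta X\cdot\nabla\psi-2h\big)+2\nabla\eta\cdot\nabla P+P\Delta\eta\Big].\end{aligned}\tag{9}$$

## 3 The Hessian norm at the optimal design

### 3.1 Richardson's profile

We recall the solution of [16] in a form that displays its behavior at the corners. Let $p(t)=t\cosh t-\sinh t$. On the strip $\Sigma=\{|\operatorname{Im}w|<1\}$ put
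$$f(w)=-\frac4{\pi w}-\frac2\pi\int_0^\infty\frac{1-(1+t)e^{-t}}{p(t)}\sin\frac{tw}2\,dt.$$
Then $f(\xi\pm i)=x(\xi)\pm iy(\xi)$ with
$$x(\xi)=-\frac2\pi\int_0^\infty\frac{t\sinh(t/2)}{p(t)}\sin\frac{t\xi}2\,dt,\qquad y(\xi)=\frac4\pi\int_0^\infty\frac{p(t/2)}{p(t)}\cos\frac{t\xi}2\,dt.\tag{10}$$

We have $p(t)=\frac{t^3}3\prod_j(1+t^2/t_j^2)$, where $t_j\in(j\pi,j\pi+\frac\pi2)$ solves $\tan t_j=t_j$. Hence $t^2\sinh(t/2)/p(t)$ and $p(t/2)/p(t)$ are positive multiples of products of factors $(1+t^2/b_j^2)/(1+t^2/t_j^2)$ with $b_j>t_j$. Each factor is the Fourier transform of a point mass plus a positive density. So $x'<0$ and $y>0$.

By the argument principle, $f$ maps $\Sigma\setminus\{0\}$ conformally onto the exterior $\Omega_*$ of a lens $K_*$ with tips $\pm\frac32$. Since $f(w)=-\coth(\pi w/4)+O(w)$, the lens has logarithmic capacity one.

Let $f_1'=f$ and $f_2'=\frac2\pi\int_0^\infty t^2p(t)^{-1}\sin(tw/2)\,dt$. With $z=f(w)$, set
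$$8i\,\partial\psi_*=(w-\bar w)\overline{f(w)}+2\operatorname{Re}f_1(w)+f_2(w).$$
By (10), the right side has zero derivative along $\operatorname{Im}w=1$. It is even in $w$, so it vanishes on both boundary lines for a suitable constant in $f_2$. Its $\bar z$-derivative is $2i\operatorname{Im}w$, and it equals $\frac8\pi\log|z|+O(1)$ at infinity. It therefore defines the stream function of $K_*$, and
$$h_*=\operatorname{Im}w.$$
In particular, $|h_*|\le1$, with $h_*=\pm1$ on the upper and lower arcs.

For $0<\operatorname{Im}w<2$ we have
$$f'(w)=-\frac1{2\pi}\int_{\mathbb R}\frac{t(1+(t-1)e^t)}{p(t)}\,e^{itw/2}\,dt.$$
We shift the contour past the pole $it_1$, and use symmetry and the Phragmén–Lindelöf principle. This gives $f'=ce^{-t_1w/2}(1+O(e^{-c'\operatorname{Re}w}))$ with $c\ne0$ and $c'>0$, as $\operatorname{Re}w\to+\infty$, uniformly for $|\operatorname{Im}w|\le\frac32$. The same holds for $f_2''$, while $f\to-\frac32$ and $f_2'\to3$. Thus $K_*$ is a Lipschitz domain, and the fluid fills the angle $t_1\approx257.5^\circ$ at each tip.

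Let $d$ be the signed distance to $\partial K_*$, positive in $\Omega_*$. Let $r$ be the distance to the nearer tip $z_1$, and $Z=z-z_1$. From $8i\,\partial^2\psi_*=(f+\bar f+f_2')/f'$ we read off that $D^2\psi_*$ is bounded. Near a tip we also get $|D^3\psi_*|\le C/r$ and, for some $\alpha\in(0,1)$,
$$\big|D^j(Z\cdot\nabla\psi_*-2\psi_*)\big|\le Cr^{2-j+\alpha}\ \ (j\le2),\qquad Z\,\partial h_*=i/t_1+O(r^\alpha).\tag{11}$$

The form $(1-h_*^2)\,d\bar z-8\,\partial h_*\,\partial\psi_*\,dz$ is closed and bounded, and it vanishes on both arcs. So it has a Lipschitz primitive $\Theta$ that vanishes on $K_*$. It satisfies $\Theta=\bar z+O(1)$ at infinity, and
$$\bar\partial\Theta=1-h_*^2,\qquad\partial\Theta=-8\,\partial h_*\,\partial\psi_*,\qquad\Theta=Z\partial\Theta+\bar Z\bar\partial\Theta+O(r^{1+\alpha})\ \text{ near a tip}.\tag{12}$$
Consequently $Q=0$ for $K_*$. Applying (7) to small dilations of both signs gives $\Lambda=1$, that is, $|K_*|=A_0$.

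### 3.2 An exact formula for the optimality gap

We call an obstacle *normalized* if there is a conformal map $S=\mathrm{id}+s:\Omega\to\Omega_*$ with $s=O(1/z)$. This can always be arranged by a translation and a dilation, and then $2\le\operatorname{diam}K\le4$. We transplant the optimal vorticity conformally, in the spirit of [15], and set
$$\hat h=h_*\circ S,\qquad k=h-\hat h,\qquad\zeta=\psi_z-(\partial\psi_*)\circ S,\qquad u=\psi-\psi_*\circ S.$$
The function $k$ is harmonic and $O(|z|^{-2})$. Both $\zeta$ and $u$ vanish on $K$. At infinity, $\zeta$ is bounded and $D\zeta=O(|z|^{-2})$.

**Theorem 2.** *For every normalized obstacle,*
$$J(K)-J(K_*)=\int_\Omega G+G_0,\qquad\int_\Omega G\ge\frac23\int_\Omega|s'|^2,\tag{13}$$
*where $G=k^2+(1-\hat h^2)|s'|^2\ge0$ and $G_0=|K|-A_0-A_0\log(|K|/A_0)\ge0$.*

**Proof.** Integrals over $\Omega$ are understood as limits over $\Omega\cap B_\rho$. Formula (5) with $g=h$ and $g=\hat h$ gives $\int hk=0$. With (5) again and a change of variables,
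$$A_0\log\frac{\ell(K)^2}{\ell(K_*)^2}=\int_\Omega k^2+\hat h^2(|S'|^2-1),\qquad|K|-A_0=\int_\Omega(|S'|^2-1).\tag{14}$$
We subtract these and insert $1-|S'|^2=|s'|^2-2\operatorname{Re}(s'\overline{S'})$. The last term contributes nothing, because
$$\int_\Omega(1-\hat h^2)\overline{S'}s'=\int_\Omega s'\,\bar\partial(\Theta\circ S)=\lim_{\rho\to\infty}\frac1{2i}\oint_{|z|=\rho}s'\,(\bar z+O(1))\,dz=0.$$
This proves the identity.

For the inequality, note that
$$4\bar\partial\zeta=k-\hat h\,\overline{s'}.\tag{15}$$
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the holomorphic functions. Such functions integrate to zero against $\bar\partial\zeta$, so $\Pi k=\Pi(\hat hs')$. Hence
$$\int_\Omega G\ge\|s'\|^2-\|(1-\Pi)(\hat hs')\|^2.$$
We pull back unitarily to $\Sigma$, where $\hat h$ becomes $b=\operatorname{Im}w$, and take the Fourier transform in $\operatorname{Re}w$. At frequency $\omega$, the operator $\Pi$ projects $L^2(-1,1)$ onto the span of $e^{-\omega b}$. So $\|(1-\Pi)(\hat hs')\|^2/\|s'\|^2$ is at most the largest variance of $b$ under a density proportional to $e^{-2\omega b}$. This variance is $(2\omega)^{-2}-\sinh^{-2}(2\omega)\le\frac13$. ∎

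Let $c_j$ and $c_j^*$ be the Laurent coefficients of the exterior Riemann maps of $K$ and $K_*$. Then $\int|s'|^2=\pi\sum_{j\ge1}j|c_j-c_j^*|^2$. Thus $K_*$ minimizes $J$, and the gap controls the norm with symbol $|\omega|$, corners included. From now on,
$$\varepsilon^2=\varepsilon(K)^2=J(K)-J(K_*).$$

### 3.3 Pointwise estimates

Since $\|\partial\zeta\|_{L^2}=\|\bar\partial\zeta\|_{L^2}$, (13) and (15) show that
$$\mathcal E=\mathcal M^3\big(\chi_\Omega(|s'|+|k|)+|D\zeta|\big)\quad\text{satisfies}\quad\|\mathcal E\|_{L^2}\le C\varepsilon.$$

**Lemma 3.** *At almost every $z\in\Omega$ with $\delta\le6\operatorname{diam}K$,*
$$|s'|+|k|+\delta|\nabla k|+\frac{|\zeta|}\delta+|D^2\psi-(D^2\psi_*)\circ S|\le C\mathcal E,\qquad\delta|s'|+\delta^2|s''|\le C\varepsilon,\tag{16}$$
$$|D^2\psi|+|\nabla\psi|/\delta+|\psi|/\delta^2\le C(1+\mathcal E).\tag{17}$$
*If moreover $\delta(z)\le\rho$ and $d\circ S\le\rho$ on $\Omega\cap B(z,2\delta(z))$, then*
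$$|\zeta|+|\nabla u|\le C\rho\,\mathcal E,\qquad|u|\le C\rho^2\mathcal E.\tag{18}$$

**Proof.** Estimate (16) follows from interior estimates for harmonic functions, Lemma 1 for $\zeta$, and differentiation of $\zeta$. By Koebe's theorem, $|\nabla\psi_*|\circ S\le C\,d\circ S\le C\delta|S'|$. This gives (17), where the bound for $\psi$ uses Lemma 1 once more. Finally, $u_z=\zeta-s'\,(\partial\psi_*)\circ S$, and Lemma 1 for $u$ gives (18). ∎

The integral of $V_z\bar\partial(\Theta\circ S)-V_{\bar z}\partial(\Theta\circ S)$ is zero. Subtracting twice its real part from (6) gives
$$Q[V]=2\operatorname{Re}\int_\Omega-V_z\big[k(2\hat h+k)+(1-\hat h^2)\overline{s'}\big]+8V_{\bar z}\big[k_z\psi_z+\hat h_z\zeta\big].\tag{19}$$
Since $\delta|\nabla\hat h|\le C$, Lemma 3 bounds the integrand by $C|DV|\,\mathcal E(1+\mathcal E)$.

## 4 Construction of the approximate Newton method

We approximate the Hessian by
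$$a_K(V)=\int_\Omega(\Lambda+h^2)|DV|^2.$$
Freezing the weight and minimizing over the extensions of a boundary wave of frequency $\omega$ gives the symbol $(\Lambda+h^2)|\omega|$. Up to a constant factor, $h^2|\omega|$ is the term $\beta_2|\omega|$ of [12]. The constant $\Lambda$ keeps the symbol elliptic at stagnation points.

A field is *admissible* if its Lipschitz constant is at most one and it is zero where $\delta\ge\operatorname{diam}K$. The *Newton decrement* is
$$m(K)=-\min_{V\text{ admissible}}\Big(dJ[V]+\tfrac12a_K(V)\Big)\ge0.\tag{20}$$
This convex problem has a solution by weak-∗ compactness. Like $J$, the decrement is invariant under translations and dilations.

Given an obstacle $K_n$, one step of the method is as follows.

1. Solve the Stokes equations and compute a minimizer $V_n$ in (20). If $m(K_n)=0$, put $K_{n+1}=K_n$.
2. Otherwise, take the largest $\gamma\in\{\frac12,\frac14,\dots\}$ with $J((\mathrm{id}+\gamma V_n)K_n)\le J(K_n)-\frac\gamma2m(K_n)$.
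3. Let $K_{n+1}$ be $(\mathrm{id}+\gamma V_n)K_n$, rescaled to the prescribed area.

Every update is a bi-Lipschitz map of the plane, so the design never intersects itself. The method uses neither conformal maps nor any knowledge of $K_*$.

**Lemma 4.** *The method is well defined. With constants that depend only on an upper bound for $\varepsilon(K_n)$, we have $m(K_n)\le C\varepsilon(K_n)^2$ and, if $\varepsilon(K_n)>0$,*
$$\varepsilon(K_{n+1})^2\le\varepsilon(K_n)^2-c\,\frac{m(K_n)^2}{\varepsilon(K_n)^2}.\tag{21}$$

**Proof.** Normalize $K=K_n$. The bound $G_0\le\varepsilon^2$ gives $c\le\Lambda\le C$ and $|\Lambda-1|\le C\varepsilon$. By (19),
$$|dJ[V]|\le C\varepsilon\|DV\|_{L^2(\Omega)}+C\varepsilon^2\|DV\|_{L^\infty},$$
so $m\le C\varepsilon^2$. By (7), (2) and (17), for small $\gamma$,
$$J((\mathrm{id}+\gamma V_n)K)\le J(K)-\gamma m-\tfrac\gamma2a_K(V_n)+C\gamma^2\big(a_K(V_n)+\varepsilon^2\big).$$
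Hence every $\gamma\le cm/\varepsilon^2$ is accepted in step 2, and (21) follows. ∎

## 5 The Newton decrement of a rough design

**Theorem 3.** *There are universal constants $\varepsilon_0,c,C>0$ such that every obstacle with $\varepsilon(K)\le\varepsilon_0$ satisfies*
$$c\,\big(J(K)-J(K_*)\big)\le m(K)\le C\,\big(J(K)-J(K_*)\big).\tag{22}$$

The density $G$ of the gap can concentrate in four places, and we detect each with its own deformation.

- Away from the wall, we undo the coarse part of the shape error.
- At a corner, we dilate, as in Pohozaev's identity.
- In deep cracks, we compress the stagnant fluid.
- Along the arcs, we flatten the roughness in the normal direction. This is the test field of Allard's tilt-excess estimate [2].

**Proof.** The upper bound is in Lemma 4. Suppose the lower bound fails. Then there is a sequence of normalized obstacles with $0<\varepsilon\to0$ and $m=o(\varepsilon^2)$. We suppress the index. We will show that $\int G+G_0=o(\varepsilon^2)$, which contradicts (13).

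### 5.1 Separation of scales

Choose integers $M\to\infty$ so slowly that $N=M^{10M}$ satisfies $N^2(m/\varepsilon^2+\varepsilon^\alpha)\to0$.

Let $V$ and $U$ be as in Lemma 2, with $\rho=1$, $|DV|\le C$ and $\|DU\|_{L^2(\Omega)}\le CN\varepsilon$. Since $h^2\le2+2k^2$, we have $a_K(\tilde V)\le CN^2\varepsilon^2$. Testing (20) with $\pm t\tilde V$ gives $t|dJ[V]|\le m+Ct^2N^2\varepsilon^2$ for small $t$. Optimizing over $t$,
$$|dJ[V]|\le CN\varepsilon\sqrt m=o(\varepsilon^2).\tag{23}$$
If also $\int_\Omega\operatorname{div}U=o(\varepsilon)$, then $Q[V]=o(\varepsilon^2)$, because $\int_K\operatorname{div}V=-\int_\Omega\operatorname{div}U$.

**The coarse geometry.** Since $K_*$ is Lipschitz, $S^{-1}-\mathrm{id}$ extends to a map $v$ on $\mathbb C$ with $\|Dv\|_{L^2}\le C\varepsilon$. By the pigeonhole principle, some $\sigma\in\{M^{3j}\varepsilon:1\le j\le M\}$ satisfies
$$\int_{\{\sigma/M\le|d|\le M\sigma\}}|Dv|^2+\int_{\{\sigma\le d\circ S\le M\sigma\}}\mathcal E^2=o(\varepsilon^2).\tag{24}$$

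Let $v_\sigma$ be the convolution of $v$ with a radial mollifier supported in $B_\sigma$. Then $|D^jv_\sigma|\le C\varepsilon\sigma^{-j}$ for $j=1,2$. By the mean value property, $v_\sigma=v$ on $\{d>\sigma\}$. Define
$$\tilde S=(\mathrm{id}+v_\sigma)^{-1}=\mathrm{id}+\tilde s,\qquad\varrho=d\circ\tilde S,\qquad\tilde r=r\circ\tilde S,\qquad\kappa_0=|D\tilde s|+\sigma|D^2\tilde s|.$$

The *bulk* is $\Omega_b=\{\varrho>\sigma\}=\{d\circ S>\sigma\}$, and $\tilde S=S$ there. Throughout $\Omega$ we have $d\circ S\le\max(\sigma,\varrho)$. Where $\delta\ge\sigma$, (16) gives $s'=o(1)$, and Koebe's theorem gives $\delta\le8\,d\circ S$. Hence $\delta\le8\max(\sigma,\varrho)$, and (18) holds with $\rho=C\max(\sigma,\varrho)$.

Next,
$$\|\kappa_0\|_{L^\infty}\le C\varepsilon/\sigma=o(1),\qquad\|\kappa_0\|_{L^2(\mathbb C)}\le C\varepsilon,\qquad\|\kappa_0\|_{L^2(\{|\varrho|\le10\sigma\})}=o(\varepsilon).\tag{25}$$
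For the last bound, split $Dv$ on $\{|d|\le11\sigma\}$ at $|d|=\sigma/M$. The outer part is small by (24). The inner set fills a fraction $O(1/M)$ of any disc of radius $\sigma$. By the Cauchy–Schwarz inequality, the inner part therefore contributes $O(M^{-1/2}\varepsilon)$.

**The stagnant set.** On $\Omega$, let $q=\min(1,|S-\tilde S|/\sigma)$, and put $F=\{q=1\}$. Then $F$ contains $\Omega\cap\{\varrho\le-\sigma\}$. We claim that
$$\|q\|_{L^2(\Omega)}\le C\varepsilon,\qquad\delta\le C\varepsilon\ \text{ on }\{q\ge\tfrac12\},\qquad\int_F\big(|S'|^2+h^2\big)=o(\varepsilon^2).\tag{26}$$

We have $q\circ S^{-1}\le2|v-v_\sigma|/\sigma$ and $\|v-v_\sigma\|_{L^2}\le C\sigma\varepsilon$. The Jacobian of $S^{-1}$ is at most $2+2|v'|^2$, which gives the first bound. Ladyzhenskaya's inequality gives $\|v-v_\sigma\|_{L^4}^4\le C\sigma^2\varepsilon^4$. Hence $\int_F|S'|^2=|S(F)|\le C\varepsilon^4/\sigma^2$.

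By (16) and (25), $S-\tilde S$ varies by $O(\varepsilon)$ on $B(z,\min(\delta(z)/2,\sigma))$. If $q(z)\ge\frac12$, this disc lies in $\{q\ge\frac14\}$, a set of area $O(\varepsilon^2)$. This gives the second bound.

Finally, let $\vartheta\ge0$ be a smooth function of $|S-\tilde S|^2/\sigma^2$ that is $0$ where $q\le\frac12$ and $1$ on $F$. Then $\delta|\nabla\vartheta|+\delta^2|D^2\vartheta|\le C\varepsilon/\sigma$. From $\int h\Delta(\vartheta\psi)=0$ and (17),
$$\int\vartheta h^2\le C\frac\varepsilon\sigma\int_{\{q\ge1/2\}}(1+\mathcal E)^2=o(\varepsilon^2).$$
This proves (26). We also record that $G\le C(1+h^2+|S'|^2)$ everywhere.

**The corner scale.** Again by the pigeonhole principle, some $R\in\{M^j\sigma^3/\varepsilon^2:1\le j\le M\}$ satisfies
$$\int_{\Omega\cap\{R/8\le\tilde r\le8R\}}(\mathcal E^2+q^2)=o(\varepsilon^2).\tag{27}$$
Note that $\sigma=o(R)$, $\sigma^3/R=o(\varepsilon^2)$, $R\le N\varepsilon$ and $R^{1+\alpha}=o(\varepsilon)$.

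### 5.2 The bulk

Take $V=-\tilde s$. To apply (23), we cut it off in $\{\frac12\le\delta\le1\}$, where $|s|\le C\varepsilon$. This changes neither $Q[V]$ nor $dJ[V]$. In (19) we may instead move the cutoff to infinity, since both brackets are $O(|z|^{-2})$.

By (25) and $|F|\le C\varepsilon^2$, we have $\|D\tilde s\|_{L^2(\Omega\setminus\Omega_b)}=o(\varepsilon)$. So $\Omega\setminus\Omega_b$ contributes $o(\varepsilon^2)$ to (19). On $\Omega_b$ we have $V_{\bar z}=0$ and $V_z=-s'=o(1)$. Therefore
$$Q[V]=\int_{\Omega_b}4\hat hk\operatorname{Re}s'+2(1-\hat h^2)|s'|^2+o(\varepsilon^2).$$

Let $\eta$ be $0$ on $\{\varrho\le\sigma\}$ and $1$ on $\{\varrho\ge4\sigma\}$, with $|D^j\eta|\le C\sigma^{-j}$. Then $\int k\Delta(\eta u)=0$; there is no term at infinity because $u=O(|z|)$. Now $\Delta u=k-\hat h(2\operatorname{Re}s'+|s'|^2)$. By (18) and (24), the zone $\sigma<\varrho<4\sigma$ contributes $o(\varepsilon^2)$. Thus
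$$\int_{\Omega_b}2\hat hk\operatorname{Re}s'=\int_{\Omega_b}k^2+o(\varepsilon^2),$$
and $Q[V]=2\int_{\Omega_b}G+o(\varepsilon^2)$.

Since $|\Omega\setminus\Omega_b|=o(1)$, (14) gives
$$\int_K\operatorname{div}V=\int_\Omega\operatorname{div}\tilde s=\int_\Omega2\operatorname{Re}s'+o(\varepsilon)=|K|-A_0+o(\varepsilon).$$
Moreover $(1-\Lambda)(|K|-A_0)=2G_0+o(\varepsilon^2)$. So (23) yields
$$\int_{\Omega_b}G+G_0=o(\varepsilon^2).\tag{28}$$

### 5.3 The corners

Fix a tip $z_1$. Let $\bar s$ be the mean of $\tilde s$ over the disc of radius $4R$ around $\tilde S^{-1}(z_1)$. Put
$$X=z-z_1+\bar s,\qquad Z=S-z_1,\qquad q_1=\min(1,|Z-X|/R).$$
On the disc $B=\{|X|\le2R\}$ we have $\tilde r=|X|+o(R)$. Since $Z-X=(S-\tilde S)+(\tilde s-\bar s)$, (26) and Poincaré's inequality show that $\mathcal E_1=\mathcal E+q_1+R^\alpha$ satisfies $\|\mathcal E_1\|_{L^2(\Omega\cap B)}\le C\varepsilon$.

Let $V=\eta X$, where $\eta\ge0$ is a smooth function of $|X|/R$, equal to $1$ for $|X|\le R$ and supported in $B$. By (23) with $U=V$, we have $Q[V]=o(\varepsilon^2)$. On $T=\Omega\cap\{R\le|X|\le2R\}$, (27) gives $\int_T\mathcal E\mathcal E_1=o(\varepsilon^2)$. Write $Q[V]=Q_1+Q_2$, where $Q_1$ collects the terms of (19) that contain $k$.

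For $Q_1$ we use (9) with $g=k$. The coefficient of $\eta$ in the square bracket is zero. On $T$,
$$|P|/R^2+|\nabla P|/R\le C\mathcal E_1.$$
Where $q_1\le\frac12$, this follows from (11), (16) and (18). Where $q_1>\frac12$, it follows from (17). Hence $Q_1=2\int\eta k^2+o(\varepsilon^2)$.

For $Q_2$, note that $V_z=\eta+\bar X\eta_{\bar z}$ is real and $V_{\bar z}=X\eta_{\bar z}$. Adding $2\operatorname{Re}\int s'\,\bar\partial(\eta\,\Theta\circ S)=0$, we obtain
$$Q_2=2\int_\Omega\eta(1-\hat h^2)|s'|^2+2\operatorname{Re}\int_T\eta_{\bar z}\Big[s'\big(\Theta\circ S-\bar X(1-\hat h^2)\big)+8X\hat h_z\zeta\Big].$$
The square bracket equals
$$\frac{8i}{t_1}\big(\zeta-s'\,(\partial\psi_*)\circ S\big)+O(R\,\mathcal E\mathcal E_1)=\frac{8i}{t_1}\,u_z+O(R\,\mathcal E\mathcal E_1).$$
Where $q_1\le\frac12$, this follows from (11), (12) and (18). Where $q_1>\frac12$, every term is $O(R\,\mathcal E)$, because $d\circ S\le CR$ and $|\hat h_z\zeta|\le C\mathcal E$.

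The function $\operatorname{Re}(i\eta_{\bar z}u_z)$ is a multiple of $\det(\nabla\eta,\nabla u)$. Its integral is zero, since $u$ vanishes on $K$. We conclude that $Q[V]=2\int\eta G+o(\varepsilon^2)$. Treating both tips in this way,
$$\int_{\Omega\cap\{\tilde r\le R/2\}}G=o(\varepsilon^2).\tag{29}$$

### 5.4 The cracks

Let $\Omega_c=\Omega\cap\{\varrho\le-3\sigma\}$. This set lies in $F$, so $|\Omega_c|\le C\varepsilon^2$. The gradient $Y_0$ of the Newtonian potential of $\Omega_c$ satisfies
$$\operatorname{div}Y_0=\chi_{\Omega_c},\qquad|Y_0|\le C\varepsilon,\qquad\|DY_0\|_{L^2}^2\le C|\Omega_c|.$$

We use Lipschitz truncation [1]. The field $Y_0$ is $C\lambda$-Lipschitz outside $\{\mathcal M(DY_0)>\lambda\}$, a set of area at most $C|\Omega_c|/\lambda^2$. Extending it from there gives a field $Y$ with $|DY|\le C\lambda$, $|Y|\le C\varepsilon$ and $\int|DY-DY_0|\le C|\Omega_c|/\lambda$. Fix $\lambda$ so that $\int|\operatorname{div}(Y-Y_0)|\le\frac12|\Omega_c|$.

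Let $V=\eta Y$, where $0\le\eta\le1$ is $1$ on $\{\varrho\le-3\sigma\}$ and $0$ on $\{\varrho\ge-2\sigma\}$, with $|\nabla\eta|\le C/\sigma$. Inside $\Omega$, this field is supported in $F$. Hence $Q[V]=o(\varepsilon^2)$ by (23). Since $|Y||\nabla\eta|=o(1)$,
$$\int_\Omega\operatorname{div}V\ge\tfrac12|\Omega_c|-o(\varepsilon^2).$$

For $z\in\Omega$ with $\varrho\le-2\sigma$, the disc $B(z,\delta/2)$ lies in $F$. Interior estimates and (26) therefore give
$$\int_{\Omega\cap\{\varrho\le-2\sigma\}}\big(h^2+\delta^2|\nabla h|^2\big)=o(\varepsilon^2).$$
By (6) and (17), $Q[V]=\int_\Omega\operatorname{div}V+o(\varepsilon^2)$. Together with (26), this proves
$$|\Omega_c|+\int_{\Omega_c}G=o(\varepsilon^2).\tag{30}$$

### 5.5 The wall layer

We treat the upper arc; the lower one follows on replacing $\psi$ by $-\psi$. Work in $\{\operatorname{Im}\tilde S>0\}$. Let $\eta\ge0$ be $1$ on $\{|\varrho|\le3\sigma,\ \tilde r\ge R/2\}$ and supported in $\{|\varrho|<6\sigma,\ \tilde r>R/4\}$, with $|D^j\eta|\le C\sigma^{-j}$. All estimates below refer to $\Omega\cap\operatorname{supp}\eta$.

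Let $\nu=(\nabla d)\circ\tilde S$, and complete it to a positively oriented orthonormal frame $(\tau,\nu)$. We write $\psi_{\tau\tau},\psi_{\tau\nu},\psi_{\nu\nu}$ for the entries of $D^2\psi$ in this frame. Put
$$X=\varrho\nu,\qquad\kappa=\kappa_0+\sigma/\tilde r,\qquad\mathcal E_2=\mathcal E+q+\kappa.$$
By (25) and $\sigma^3/R=o(\varepsilon^2)$, we have $\|\kappa\|_{L^\infty}=o(1)$ and $\|\kappa\|_{L^2}=o(\varepsilon)$. Hence $\|\mathcal E_2\|_{L^2}\le C\varepsilon$ and $\int\kappa\,\mathcal E_2(1+\mathcal E_2)=o(\varepsilon^2)$. Moreover,
$$|DX-\nu\otimes\nu|+|\nabla\varrho-\nu|+\sigma|D\nu|+\sigma|D^2X|\le C\kappa.$$

Near the upper arc, $\psi_*=d^2/2+O(d^3/r)$, and this expansion may be differentiated twice. Using (16) and (18) outside $F$, and (17) on $F$, we get
$$|D^2\psi-\nu\otimes\nu|+\frac{|\nabla\psi-\varrho\nu|}\sigma+\frac{|\psi-\varrho^2/2|}{\sigma^2}\le C\mathcal E_2.\tag{31}$$

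Take $V=\eta X$ and $U=\eta(X-\nabla\psi)$. Then $U-V$ vanishes on $K$, and $|DU|\le C\mathcal E_2$ by (31). The support has area $O(\sigma)$. So $Q[V]=o(\varepsilon^2)$ by (23).

Let $g=h-1$ and $T=\Omega\cap\operatorname{supp}\nabla\eta$. We have
$$\|g\|_{L^2(T)}+\sigma^{-1}\|\tau\cdot\nabla\psi\|_{L^2(T)}=o(\varepsilon).\tag{32}$$
Indeed, both $g$ and $\tau\cdot\nabla\psi/\sigma$ are $O(\mathcal E_2)$. This suffices where $\varrho\ge3\sigma$, by (24), and where $\tilde r\le R/2$, by (27). The rest of $T$ lies in $\Omega_c$. There we use (26), (30) and $|\nabla\psi|\le C\varepsilon(1+\mathcal E)$.

For this $g$, the left side of (9) is $Q[V]$. By (31), $|P|/\sigma^2+|\nabla P|/\sigma\le C\mathcal E_2$. Also
$$2DX:D^2\psi+\Delta X\cdot\nabla\psi-2h=-2\psi_{\tau\tau}+O\big(\kappa(1+\mathcal E)\big).$$
With (32), we obtain
$$Q[V]=\int_\Omega\eta\,\big(g^2+4g\,\psi_{\tau\tau}\big)+o(\varepsilon^2).$$

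The second term has a sign up to a null Lagrangian. With $u_1=\tau\cdot\nabla\psi$ and $u_2=\nu\cdot\nabla\psi-\varrho$,
$$g\,\psi_{\tau\tau}=\psi_{\tau\tau}^2+\psi_{\tau\nu}^2+\det(\nabla u_1,\nabla u_2)+O\big(\kappa\,\mathcal E_2(1+\mathcal E_2)\big).$$
Since $u_1$ vanishes on $K$ and $|\nabla u_2|\le C\mathcal E_2$, (32) gives
$$\int_\Omega\eta\det(\nabla u_1,\nabla u_2)=-\int_Tu_1\det(\nabla\eta,\nabla u_2)=o(\varepsilon^2).$$
It follows that $\int\eta g^2=o(\varepsilon^2)$.

Outside $F$ we have $|1-\hat h|\le C\kappa$, so $G\le C(g^2+\kappa^2+\kappa|s'|^2)$. On $F$ we use $1\le2g^2+2h^2$ to get $G\le C(g^2+h^2+|S'|^2)$, and then (26). For both arcs together,
$$\int_{\Omega\cap\{|\varrho|\le3\sigma,\ \tilde r\ge R/2\}}G=o(\varepsilon^2).\tag{33}$$

The regions in (28), (29), (30) and (33) cover $\Omega$. Hence $\varepsilon^2=\int G+G_0=o(\varepsilon^2)$, a contradiction. This proves Theorem 3. ∎

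Theorem 3 makes the decrement a two-sided a posteriori estimate of the optimality gap in the range $\varepsilon\le\varepsilon_0$. It also shows that no stationary obstacle, however irregular, has $0<\varepsilon\le\varepsilon_0$.

## 6 Results

### 6.1 Convergence of the method

We call a family of obstacles *uniformly Lipschitz* if, near each boundary point and in a box of fixed size, each of them is the subgraph of a function with a fixed Lipschitz constant.

**Theorem 4.** *There are universal constants $\varepsilon_0>0$ and $\theta\in(0,1)$ such that the iterates of Section 4 have the following properties.*

*(i) For every initial obstacle, $J(K_n)$ is non-increasing and $\sum_nm(K_n)^2<\infty$.*

*(ii) If $J(K_0)-J(K_*)\le\varepsilon_0^2$, then for all $n$,*
$$\frac{2\pi}3\sum_{j\ge1}j\,|c_j(K_n)-c_j^*|^2\le J(K_n)-J(K_*)\le\theta^n\big(J(K_0)-J(K_*)\big),$$
*where $c_j(K_n)$ are the Laurent coefficients of the normalized iterate.*

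*(iii) If $K_0$ is arbitrary and some subsequence of $(K_n)$ is uniformly Lipschitz, then the hypothesis of (ii) holds after finitely many steps.*

**Proof.** Part (i) follows from (21). Part (ii) follows from (21), (22) and (13).

For (iii), after translations a further subsequence converges to a Lipschitz obstacle $K$, with uniform convergence of the local graphs [4]. Every compact subset of $\Omega$ lies in $\Omega_n$ for large $n$. Every weak $H^2_{\rm loc}$ limit of functions clamped for $K_n$ is zero on $K$, and hence clamped for $K$. The Lax–Milgram solutions therefore converge strongly in $H^2_{\rm loc}$, and $J(K_n)\to J(K)$. By (8), $dJ[V]$ passes to the limit for smooth $V$. By (i), the limit is zero. We rescale so that $|K|=A_0$.

We use two results on bounded Lipschitz domains, which apply here after an inversion.

- A biharmonic function with the Dirichlet data of a smooth function has second derivatives whose nontangential maximal function is in $L^2$ [19].
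- A harmonic function with nontangential maximal function in $L^2$ is the Poisson integral of its nontangential limits [5].

They allow us to integrate (6) by parts. This gives $\int_{\partial K}(h^2-1)V\cdot n=0$ for all smooth $V$. So $|h|=1$ almost everywhere on $\partial K$, and $|h|\le1$ in $\Omega$.

Since $Q=0$, the form $(1-h^2)\,d\bar z-8h_z\psi_z\,dz$, extended by zero, is closed in $\mathbb C$. Its primitive has bounded $\bar\partial$-derivative, so it lies in $H^1_{\rm loc}$, and it can be chosen to vanish on $K$. This and $|K|=A_0$ are the only properties of the reference obstacle used for the identity in (13).

We apply that identity with $K$ as reference, and with a suitably scaled and translated copy of $K_*$ as competitor. Because $|h|\le1$, it gives $J(K_*)\ge J(K)$. Hence $J(K_n)\to J(K_*)$. ∎

The hypothesis of (ii) concerns only the value of the drag. By the comparison in the proof of Theorem 1, $\ell$ is monotone under inclusion. So every obstacle $K_0\subset K_*$ of nearly full area qualifies. This includes smooth designs with rounded tips, for which the corners are absent at the start, and designs with fractal boundary.

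### 6.2 Finite element updates

Take a triangulation of the plane with element diameters at most $H$. In step 1, minimize only over continuous piecewise affine fields that have Lipschitz constant at most one and are zero where $\delta\ge3\operatorname{diam}K$. The flow is still solved exactly. The resolution of the mesh is measured by
$$E_H(K)=\int_{\{0<\delta<3H\}}\big(\Lambda+|D^2\psi|^2\big).$$
For each obstacle, $E_H(K)\to0$ as $H\to0$.

**Theorem 5.** *There are $c_1>0$ and $\theta_1\in(0,1)$, depending only on the minimal angle of the triangulation, with the following property. If $\varepsilon(K_n)\le\varepsilon_0$ and $E_H(K_n)\le c_1\varepsilon(K_n)^2$, then the discrete step satisfies $\varepsilon(K_{n+1})^2\le\theta_1\varepsilon(K_n)^2$.*

**Proof.** Normalize $K=K_n$. The assumption forces $H$ to be small. Let $V$ be the minimizer in (20). Comparing it with its multiples gives $a_K(V)\le2m$. By Theorem 3, $a_K(V)\le C\varepsilon^2$ and $dJ[V]\le-c\varepsilon^2$. Let $V_H$ be the nodal interpolant of the field $\tilde V$ from Lemma 2.

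We have $|DV_H|\le C$ everywhere, and $|DV_H|$ obeys the bound (2) where $\delta\ge2H$. Hence $a_K(V_H)\le C(\varepsilon^2+E_H)$.

The difference $\tilde V-V_H$ is $O(H)$ and has bounded gradient. Multiplying it by $(1-\delta/H)_+$ keeps the gradient bounded and does not change $dJ$. Then (6), Lemma 1 and interior estimates give $|dJ[\tilde V-V_H]|\le CE_H$.

For small $c_1$, a small fixed multiple of $V_H$ therefore shows that the discrete decrement is at least $c\varepsilon^2$. The proof of Lemma 4 applies unchanged to the discrete step and gives the claim. ∎

The mesh thus determines how far the gap can be reduced, while the contraction factor up to that point is independent of $H$.

## 7 Summary and Outlook

For planar Stokes drag, we showed that a preconditioner with the first-order symbol of the Hessian remains effective at the corners of the optimal design. Near the optimal value, its Newton decrement is comparable to the optimality gap for all obstacles, with no regularity assumption. The resulting method converges linearly at a universal rate. With finite element updates, it contracts by a mesh-independent factor as long as the mesh resolves the remaining gap.

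Several questions remain. The constants $\varepsilon_0$ and $\theta$ come from an argument by contradiction. In particular, we do not know whether the circular cylinder satisfies the hypothesis of Theorem 4(ii), or whether the Lipschitz assumption in Theorem 4(iii) can be removed. Our analysis also does not cover the second-order smoother with windowed Fourier fitting used in [12], discretization errors in the flow, or convection. The deformations of Sections 5.3–5.5 are local, which suggests that they may carry over to bounded flow domains and to the Navier–Stokes equations. There, Theorem 2 would have to be replaced by a second-order condition at the optimum.
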